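# Coresets for the Geometric Median in Nonpositive Curvature: A Dimension Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

An $\varepsilon$-coreset for the geometric median is a weighted subset of a point set that preserves the sum of distances to every query point up to a factor $1\pm\varepsilon$. We ask whether low dimension still guarantees small coresets on Hadamard manifolds, the complete simply connected manifolds of nonpositive curvature. It does so exactly up to dimension three. In dimension at most three, $\tilde O(\varepsilon^{-2})$ points always suffice. In every higher dimension, there is a Hadamard manifold of bounded curvature on which some $n$-point sets need $(1-6\varepsilon)n$ points, even if non-input points are allowed.

We also determine the optimal exponent in two standard cases. The size is $\tilde\Theta(\varepsilon^{-1})$ in hyperbolic space of fixed dimension at least two, and $\varepsilon^{-4/3+o(1)}$ for $3\times3$ positive definite matrices with the affine-invariant metric. For $m\times m$ matrices with $m\ge2$ fixed, the exponent lies between $2-2/m$ and $2-2/(\lfloor m^2/4\rfloor+1)$.

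## 1. Introduction

Many large data sets do not lie in a Euclidean space. Hierarchies are embedded in hyperbolic space, and diffusion tensors and covariance matrices are compared in a curved metric. These spaces are *Hadamard manifolds*: complete, simply connected Riemannian manifolds of nonpositive sectional curvature. Distance functions on them are convex, and the geometric median is a standard robust estimator of location (Fletcher et al., 2009; Arnaudon et al., 2011).

A coreset replaces such a data set by a few weighted points. For a finite set $P$ with weights $w_p\ge0$ in a manifold $M$, let $\mathrm{cost}(q)=\sum_{p\in P}w_p\,\mathrm d(p,q)$. A subset $S\subseteq P$ with weights $w'_p\ge0$ is an *$\varepsilon$-coreset* if

$$\Big|\sum_{p\in S}w'_p\,\mathrm d(p,q)-\mathrm{cost}(q)\Big|\le\varepsilon\,\mathrm{cost}(q)\qquad\text{for all }q\in M.$$

A *generalized* coreset may use any points of $M$, again with nonnegative weights. For $k$-median, a query is a set $C$ of at most $k$ centers, and $\mathrm d(p,C)$ is the distance to the nearest one.

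In Euclidean space, $\tilde O(\varepsilon^{-2})$ points suffice in any dimension (Cohen-Addad et al., 2021), and $\tilde O(\sqrt d/\varepsilon)$ suffice in $\mathbb R^d$ (Huang et al., 2023). For fixed $d$, Afshani and Schwiegelshohn (2024) obtained the optimal size $\tilde\Theta(\varepsilon^{-d/(d+1)})$. They cancel Taylor polynomials in the cells of a quad-tree, and then use a packing argument to show that few large cells are near a query.

Taylor expansion makes sense on any Hadamard manifold, but the packing argument fails already in the hyperbolic plane. This leaves a basic question: is low dimension itself the reason that small coresets exist?

### 1.1. Our Contribution

The answer changes between dimensions three and four.

**Theorem 1.1.** *On any Hadamard manifold of dimension at most $3$, every finite weighted set has an $\varepsilon$-coreset of size $\tilde O(\varepsilon^{-2})$, and an $\varepsilon$-coreset for $k$-median of size $\tilde O(k^3\varepsilon^{-3})$. The hidden constants are absolute.*

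No lower bound on the curvature and no bound on the diameter of the input is assumed.

**Theorem 1.2.** *For every $d\ge4$ there is a $d$-dimensional Hadamard manifold with sectional curvature in $[-1,0]$ and the following property. For all $n$ and $\varepsilon$, it contains an $n$-point set whose generalized $\varepsilon$-coresets all have at least $(1-6\varepsilon)n$ points.*

Thus a convex median problem in four variables can be essentially incompressible. The manifold in Theorem 1.2 is built for the purpose. For the spaces used in applications we find new exponents.

**Theorem 1.3.** *On Hadamard surfaces, and in real hyperbolic space $\mathbb H^d$ for fixed $d$, every finite weighted set has an $\varepsilon$-coreset of size $\tilde O(\varepsilon^{-1})$. In $\mathbb H^d$ with $d\ge2$, some inputs require $\lfloor1/(2\varepsilon)\rfloor$ points.*

Let $\mathcal P_m$ be the manifold of real positive definite $m\times m$ matrices with the affine-invariant distance $\mathrm d(A,B)=(\sum_i\log^2\lambda_i(A^{-1}B))^{1/2}$.

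**Theorem 1.4.** *Fix $m\ge2$ and $\eta>0$, and let $a=\lfloor m^2/4\rfloor$. Every finite weighted set in $\mathcal P_m$ has an $\varepsilon$-coreset of size $O(\varepsilon^{-2a/(a+1)-\eta})$. Some inputs require $\tilde\Omega(\varepsilon^{-2+2/m})$ points, even in a generalized coreset. In particular, the optimal size for $m=3$ is $\varepsilon^{-4/3+o(1)}$.*

These are statements about size. We do not optimize running times.

### 1.2. Related Work

Coresets of size independent of $n$ exist in doubling metrics (Huang et al., 2018), where tight bounds are now known (Hu et al., 2026). Those results give no uniform bound here, since $\mathbb H^2$ and $\mathcal P_m$ have infinite doubling dimension. Algorithms for computing hyperbolic medians appear in (Hirai et al., 2023).

We borrow the following ideas.

- Ring decompositions are due to Chen (2009), and the grouping of light rings to Braverman et al. (2022).
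- Chepoi et al. (2007) used the nonplanarity of $K_5$ to bound the VC dimension of balls in planar graphs.
- Phillips and Tai (2018) obtained coresets by combining matrix factorizations with Banaszczyk's theorem. The upper bound of Theorem 1.3 is a direct use of their method.
- Enlarging angles around submanifolds of codimension two goes back to Gromov and Thurston (1987).
- Our matrix lower bound is an $L_2$ argument in the tradition of Bourgain et al. (1989) and Alexander (1990). Haagerup (2016) used similar triangular matrices to bound multiplier norms on $SL_3(\mathbb R)$.

### 1.3. Notations

We take $0<\varepsilon<1/2$, write $[n]=\{1,\dots,n\}$, and denote closed balls by $B(o,r)$. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\log(k/\varepsilon)$. Constants for $\mathbb H^d$ may depend on $d$. Constants for $\mathcal P_m$ may depend on $m$ and on the chosen exponent.

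On a Hadamard manifold, exponential maps are diffeomorphisms, balls are convex, and the distance between two constant-speed geodesics is a convex function of time (Bridson & Haefliger, 1999). The geodesic segment from $p$ to $q$ is written $[p,q]$.

For a matrix $K$, let $\gamma_2(K)$ be the minimum of $\max_q\|a_q\|\cdot\max_p\|b_p\|$ over all representations $K_{qp}=\langle a_q,b_p\rangle$. This is a norm, and it does not grow when rows or columns are scaled down. For a block diagonal matrix it is the maximum over the blocks. For a matrix with $n$ columns it is at most $\sqrt n\max|K_{qp}|$. If $K$ has $N$ rows, then Banaszczyk's theorem (1998) gives signs $\chi_p=\pm1$ with

$$\|K\chi\|_\infty=O\big(\gamma_2(K)\sqrt{\log 2N}\big);\tag{1}$$

see (Matoušek et al., 2020).

### 1.4. Organization and a Summary of Our Techniques

Section 2 contains the geometry behind the upper bounds. If queries can distinguish all subsets of $n$ points, then the complete graph $K_n$ can be drawn with short, well-separated edges. Viewed from a point of a 3-manifold, some edge passes behind $\Omega(n)$ independent edges. These edges all pierce two geodesic triangles, which in nonpositive curvature have too little room for them. For positive definite matrices, we write the distance as a mixture of signs of determinants and apply partition trees.

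Section 3 converts these estimates into coresets. Section 4 proves the lower bounds. The four-dimensional example starts from a product of two surfaces, which has a separate flat region for every data–query pair. We can stretch each region independently, and so encode any set system in the distances.

## 2. Controlling Additive Error

### 2.1. Three-Dimensional Manifolds

Points $x_1,\dots,x_n$ are *$\gamma$-shattered* if there are numbers $t_i$ and queries $y_T$, one for each $T\subseteq[n]$, such that

$$\mathrm d(x_i,y_T)\le t_i-\gamma\ \text{ for } i\in T,\qquad \mathrm d(x_i,y_T)\ge t_i+\gamma\ \text{ for } i\notin T.$$

For an edge $e=\{i,j\}$ of $K_n$, let $\pi_e$ be the path $[x_i,y_e]\cup[y_e,x_j]$.

**Lemma 2.1.** *If $e$ and $f$ share no vertex, then $\pi_e$ and $\pi_f$ are at distance at least $2\gamma$.*

*Proof.* Let $u\in[x_i,y_e]$ and $v\in[x_l,y_f]$, where $i\in e$ and $l\in f$. Routing through $u$ and $v$ gives

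$$t_i+t_l+2\gamma\le \mathrm d(x_i,y_f)+\mathrm d(x_l,y_e)\le \mathrm d(x_i,y_e)+\mathrm d(x_l,y_f)+2\,\mathrm d(u,v).$$

The right side is at most $t_i+t_l-2\gamma+2\,\mathrm d(u,v)$. ∎

The van Kampen–Flores theorem says that under any continuous map $K_5\to\mathbb R^2$, two vertex-disjoint edges have intersecting images (Matoušek, 2003). Hence five points on a Hadamard surface are never $\gamma$-shattered for any $\gamma>0$.

**Lemma 2.2.** *Suppose $n$ points of a Hadamard 3-manifold are $\gamma$-shattered, with all points and queries in a ball of radius $R\ge\gamma$. Then $n=O(R^2/\gamma^2)$.*

*Proof.* Assume $n\ge5$. Choose a point $o$ of the ball that lies on none of the paths $\pi_e$, and project the paths to the sphere of directions at $o$. The projected paths are piecewise smooth, so they miss a point of the sphere. We may therefore regard them as plane curves.

Every five vertices contain two disjoint edges whose projections meet, and such a pair lies in $n-4$ five-element sets. So there are at least $\binom n5/(n-4)=\binom n4/5$ such pairs.

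Let $\Gamma_e=\bigcup_{u\in\pi_e}[o,u]$. If the projections of $\pi_e$ and $\pi_f$ meet, then some ray from $o$ hits both paths. Hence $\pi_f$ meets $\Gamma_e$, or $\pi_e$ meets $\Gamma_f$. Averaging over the $\binom n2$ edges, some $\Gamma_e$ is met by the paths of at least $(n-2)(n-3)/60$ edges disjoint from $e$. These edges form a graph of maximum degree at most $n-3$, so they contain a matching of size at least $(n-2)/120$. By Lemma 2.1, $\Gamma_e$ contains that many points at mutual distance at least $2\gamma$.

Parametrize $\pi_e$ at constant speed by $s\in[0,1]$, and let $H(s,t)$ be the point at fraction $t$ of the segment $[o,\pi_e(s)]$. The map $H$ is $2R$-Lipschitz in $t$. By convexity of the distance, it is $4R$-Lipschitz in $s$. Its image $\Gamma_e$ is therefore covered by $O(R^2/\gamma^2)$ sets of diameter at most $\gamma$. Each contains at most one of the separated points. ∎

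### 2.2. Surfaces and Hyperbolic Space

For $P\subset B(o,r)$, the *profile* of a query $q\in M$ is the vector

$$\Big(\frac{\mathrm d(p,q)}{r+\mathrm d(o,q)}\Big)_{p\in P}\in[0,1]^P.$$

Call $M$ *$\beta$-tame* if the following hold for all $n\ge2$ and all $P\subset B(o,r)$ with $|P|\le n$.

- **(T1)** For every finite $Q\subset B(o,r)$, the matrix of distances between $Q$ and $P$ has $\gamma_2=O(rn^\beta\log^{O(1)}n)$.
- **(T2)** There are $n^{O(1)}$ queries in $B(o,nr)$ such that every profile is within $O(1/n)$, in the maximum norm, of one of their profiles or of the all-ones vector.

**Lemma 2.3.** *Hadamard surfaces, $\mathbb H^d$ and $\mathcal P_m$ satisfy (T2).*

*Proof.* A query outside $B(o,nr)$ has a profile within $2/n$ of the all-ones vector. For any other query, it suffices to know the distances to $P\cup\{o\}$ up to $O(r/n)$. These follow from $O(n^3)$ comparisons with fixed thresholds. We check that the comparisons have only polynomially many joint outcomes.

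On a surface, the sets $\{(p,t):\mathrm d(p,q)\le t\}$ have VC dimension at most four by Section 2.1, so the Sauer–Shelah lemma applies. In $\mathbb H^d$, each comparison is linear in $q$ in the hyperboloid model. In $\mathcal P_m$, we compare each eigenvalue of $A^{-1}B$ with the thresholds. By Descartes' rule, the number of eigenvalues above $t$ is determined by the signs of the coefficients of the characteristic polynomial of $B-tA$. In the last two cases, use that $N$ polynomials of bounded degree in boundedly many variables have $N^{O(1)}$ sign patterns (Pollack & Roy, 1993). ∎

**Lemma 2.4.** *Hadamard surfaces and $\mathbb H^d$ are $0$-tame.*

*Proof.* By Crofton's formula (Santaló, 1976), there is a measure on complete geodesics, respectively on hyperplanes, such that those separating $p$ from $q$ have measure $\mathrm d(p,q)$. Let $\Phi_p$ be the indicator of those separating $p$ from $o$. Then $\|\Phi_p\|_2^2\le r$ and

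$$\mathrm d(p,q)=\mathrm d(o,p)+\mathrm d(o,q)-2\langle\Phi_p,\Phi_q\rangle.$$

Hence $\gamma_2\le4r$. ∎

### 2.3. Positive Definite Matrices

Let $a=\lfloor m^2/4\rfloor$ and fix $\beta>\frac12-\frac1{2a}$. We show that $\mathcal P_m$ is $\beta$-tame. Fix at most $n$ data matrices $A$ and finitely many query matrices $B$, and view functions of $(A,B)$ as matrices.

A *basic test* is a condition $f_B(z_A)>0$. Here $z_A\in\mathbb R^a$ depends only on $A$, and $f_B$ is a polynomial of degree at most $m$ that depends only on $B$. Any condition on $A$ alone, or on $B$ alone, is a basic test. A *test* is a Boolean combination of $O(1)$ basic tests, which may use different maps $A\mapsto z_A$.

**Lemma 2.5.** *The indicator matrix of a test has $\gamma_2=O(n^\beta)$.*

*Proof.* We use a multilevel partition tree; compare (Agarwal et al., 2013). Subtract a tiny constant from each polynomial, so that no outcome changes and no value $f_B(z_A)$ is zero. Negations are now basic tests, so it suffices to treat a conjunction of $L=O(1)$ basic tests. Perturb the points $z_A$, again without changing outcomes, so that every hypersurface of degree at most $D$ contains only $O_D(1)$ of them. Here $D$ is a large constant.

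For any $n$ points in $\mathbb R^a$, some nonzero polynomial of degree at most $D$ cuts space into $O(D^a)$ open cells, each with $O(n/D^a)$ of the points (Guth & Katz, 2015). A hypersurface of bounded degree meets $O(D^{a-1})$ of the cells (Barone & Basu, 2012).

Apply this to the points of the $L$-th test. Within each cell, recursively build one structure for all $L$ tests and one for the first $L-1$ tests. A structure for zero tests is a single *canonical set*. Points on the partitioning hypersurface, and points in subproblems of constant size, become canonical singletons.

A query uses the first structure in cells met by $\{f_B=0\}$, and the second in cells on which $f_B>0$. This expresses its accepted data points as a disjoint union of at most $U_L(n)$ canonical sets, where $U_0=1$ and

$$U_L(n)\le O(D^{a-1})\,U_L\big(O(n/D^a)\big)+O_D(1)\,U_{L-1}(n).$$

Choose $\beta'<\beta$ with $2\beta'>1-1/a$. For large $D$, induction gives $U_L(n)=O(n^{2\beta'})$. Each data point belongs to $O(\log^Ln)$ canonical sets. Factoring through the canonical sets gives $\gamma_2=O(n^{\beta'}\log^{L/2}n)$. ∎

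Call a real function $t(A,B)$ *simple* if $\{t>s\}$ is a test for every real $s$. A quotient or logarithm that is undefined is set to zero.

**Corollary 2.6.** *Let $t_1,\dots,t_L$ be simple, with $L=O(1)$. Let $E$ be a test on which $t=(t_1,\dots,t_L)$ lies in a fixed box $[-b,b]^L$. Then for smooth $\Psi$,*

$$\gamma_2(1_E\Psi(t))=O\big(n^\beta\|\Psi\|_{C^L([-b,b]^L)}\big).$$

*Proof.* On $E$, the fundamental theorem of calculus gives

$$\Psi(t)=\sum_{J\subseteq[L]}\int_{[-b,b]^J}\partial_J\Psi(s)\prod_{j\in J}1[t_j>s_j]\,ds_J,$$

where $s_j=-b$ for $j\notin J$. Multiply by $1_E$ and apply Lemma 2.5 under the integrals. ∎

Next we replace eigenvalues by their elementary symmetric polynomials $\sigma_0=1,\sigma_1,\dots,\sigma_m$. Put

$$v_0=1,\qquad v_k=\log\frac{\sigma_k}{\sigma_{k-1}}\quad(1\le k\le m),\qquad g_k=\frac{\sigma_{k+1}\sigma_{k-1}}{\sigma_k^2}\quad(1\le k<m).$$

**Lemma 2.7.** *There are smooth functions $c_{jk}$ on $\mathbb R^{m-1}$ such that $\sum_i\log^2\lambda_i=\sum_{j,k=0}^m c_{jk}(g)\,v_jv_k$ for all positive $\lambda_1,\dots,\lambda_m$.*

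*Proof.* Sort the $\lambda_i$ in decreasing order. From $\lambda_1\cdots\lambda_k\le\sigma_k\le2^m\lambda_1\cdots\lambda_k$ we get $|v_k-\log\lambda_k|\le m$. Since $g_k=e^{v_{k+1}-v_k}$, the attainable vectors $g$ have compact closure. By a partition of unity, it suffices to work near one point $g^*$ of this closure.

Cut $[m]$ between $k$ and $k+1$ whenever $g_k^*=0$, and let $I=\{j+1,\dots,l\}$ be one of the resulting intervals. The numbers $y_i=\lambda_ie^{-v_{j+1}}$ are the roots of

$$p_g(y)=\sum_{k=0}^m(-1)^k\frac{\sigma_k}{\sigma_j}e^{(j-k)v_{j+1}}y^{m-k}.$$

Up to sign, each coefficient is a monomial in $g$ with nonnegative exponents, and the coefficient with $k=j$ is $1$.

As an attainable $g$ approaches $g^*$, the roots $y_i$ with $i\in I$ stay in a compact subinterval of $(0,\infty)$, while the others tend to $0$ or $\infty$. Enclose this subinterval by a contour in the right half-plane that avoids the zeros of $p_{g^*}$. For $h=1,2$, the integral $\frac1{2\pi i}\oint(\log y)^h\,p_g'(y)/p_g(y)\,dy$ is smooth near $g^*$. It equals $\sum_{i\in I}\log^hy_i$ for attainable $g$ close to $g^*$. Now expand $\sum_{i\in I}(v_{j+1}+\log y_i)^2$ and sum over the intervals. ∎

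**Lemma 2.8.** *Suppose all data and queries are within distance $\ell$ of the identity. Then the pairs $(A,B)$ can be partitioned into $O(1)$ tests, on each of which $\mathrm d(A,B)^2/\ell^2=\Phi(t)$. Here $t$ consists of $O(1)$ simple functions and lies in a fixed box, and each derivative of $\Phi$ is bounded on that box independently of $\ell$.*

*Proof.* If $\ell\le1$, take for $t$ the entries of $(\log A)/\ell$ and $(\log B)/\ell$. The claim holds because $\mathrm d^2$ is smooth and vanishes together with its gradient at $(I,I)$. From now on let $\ell>1$.

*Determinants.* Let $X$ and $Y$ be $m\times k$ matrices depending only on $A$ and only on $B$, respectively. If $X$ has rank below $k$, then $\det(X^\top Y)=0$. Otherwise let $T$ be a $k\times k$ submatrix of $X$ with the largest absolute determinant. The matrix $XT^{-1}$ consists of an identity block and $k(m-k)\le a$ further entries $z$. For each of the $O(1)$ positions of $T$,

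$$\det(X^\top Y)=\det T\cdot f_Y(z),\tag{2}$$

where $f_Y$ is a polynomial of degree at most $k$. So the sign of this determinant is decided by tests, and $\log|\det T|$ and $\log|f_Y(z)|$ are simple.

Suppose two such determinants $\Delta,\Delta'$ differ in a single column of $X$ or of $Y$. Then $\Delta-s\Delta'$ is again such a determinant, so $\pm\Delta/\Delta'$ is simple.

*Balancing the minors.* For $O,O'\in SO(m)$ let $Z=(A^{-1/2}O)^\top(B^{1/2}O')$. Let $\sigma_k$ refer to the eigenvalues of $A^{-1}B$. By Cauchy–Binet, the squares of the $k\times k$ minors of $Z$ sum to $\sigma_k$.

We claim that there are a finite list of pairs $(O,O')$ and a constant $c>0$, depending only on $m$, with the following property. For every $A$ and $B$, some listed pair makes all $k\times k$ minors at least $c\sqrt{\sigma_k}$ in absolute value, for all $k$.

To prove this, take any operators $W_k$ of unit Frobenius norm on $\bigwedge^k\mathbb R^m$, for $1\le k\le m$. Each entry of $(\bigwedge^kO)^\top W_k(\bigwedge^kO')$ is an analytic function on the connected manifold $SO(m)^2$. It is not identically zero, as signed permutations show. So some pair makes all these entries nonzero. The claim follows by compactness of the set of tuples $(W_k)$.

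Call two minors of the same order *adjacent* if they differ by exchanging one row or one column. Their ratios are simple. Partition the pairs $(A,B)$ by the first listed $(O,O')$ for which all minors are nonzero and all adjacent ratios have absolute value at most $1/c$. Each part is a test. Fix one, and let $u$ be the vector of adjacent ratios.

*The formula.* Let $\Delta_k$ be the leading $k\times k$ minor, with $\Delta_0=1$. Any minor of order $k$ divided by $\Delta_k$ is a product of adjacent ratios. Hence $\sigma_k=\Delta_k^2S_k(u)$, where the polynomial $S_k$ is one plus a sum of squares.

By the Desnanot–Jacobi identity, $\Delta_{k+1}\Delta_{k-1}$ is a $2\times2$ determinant of minors of order $k$. So $\Delta_{k+1}\Delta_{k-1}/\Delta_k^2$ is a polynomial in $u$, and $g$ is a smooth function of $u$. Applying (2) to $\Delta_k$ gives

$$\frac{\log\sigma_k}{\ell}=\frac{2\log|\det T_k|}{\ell}+\frac{2\log|f_k(z_k)|}{\ell}+\frac{\log S_k(u)}{\ell}.$$

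The eigenvalues of $A$ and $B$ lie in $[e^{-\ell},e^\ell]$, so the left side and the first term are $O(1)$. So is the third term, and therefore also the second. Let $t$ consist of $u$ and of the first two terms for each $k$. Lemma 2.7 then expresses $\mathrm d^2/\ell^2$ as a fixed smooth function of $t$ and $1/\ell\in[0,1]$. ∎

**Lemma 2.9.** *$\mathcal P_m$ is $\beta$-tame.*

*Proof.* By Lemma 2.3, only (T1) remains. A dyadic partition of unity gives a smooth function $\omega$, supported in $[1/4,4]$, with $x=\sum_{s\in2^{\mathbb Z}}s\,\omega(x^2/s^2)$ for $x\ge0$. Substitute $x=\mathrm d(A,B)\le2r$. Terms with $s>4r$ vanish. Terms with $s<r/n$ sum to $O(r/n)$ in each entry, so their sum has $\gamma_2=O(r)$. It now suffices to show that $K_s=\omega(\mathrm d^2/s^2)$ has $\gamma_2=O(n^\beta\log^{O(1)}n)$ for each $s$.

Grow a ball around a remaining data point in steps of $4s$, until the next step at most doubles the number of remaining points inside. This takes at most $\log_2n$ steps. Remove the inner ball as a cluster, set the shell aside, and continue. The clusters contain at least half of the points and are more than $4s$ apart. Repeating this on the points set aside partitions the data into $O(\log n)$ such families.

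Since $K_s$ vanishes at distances above $2s$, it is block diagonal on each family. Each block lies in a ball of radius $\ell=O(s\log n)$, whose center we move to the identity by an isometry $A\mapsto GAG^\top$. Apply Lemma 2.8, and then Corollary 2.6 with $\Psi=\omega(\ell^2\Phi/s^2)$. The required derivatives of $\Psi$ are $\log^{O(1)}n$. ∎

## 3. Building the Coreset

### 3.1. A Coreset for One Ball

Let $P\subset B(o,r)$ have total weight $W$. A *ball coreset* is a reweighted subset whose additive error at every query $C$ is $O(\varepsilon W(r+\rho))$, where $\rho=\mathrm d(o,C)$.

**Lemma 3.1.** *On Hadamard manifolds of dimension at most $3$, there are ball coresets for $k$-median of size $\tilde O(k^2\varepsilon^{-2})$.*

*Proof.* After taking a product with a Euclidean space, we may assume that the dimension is $3$. Draw $s$ independent points from the distribution $\mu=w/W$, and give each weight $W/s$. If $\rho>r/\varepsilon$, the error is at most $2rW\le2\varepsilon\rho W$.

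Otherwise, choose $R=2^jr$ with $R/2\le r+\rho\le R$. There are $O(\log(1/\varepsilon))$ such values, and only centers in $B(o,2R)$ can be nearest to a point of $P$.

Mendelson and Vershynin (2003) proved that a class of functions bounded by $1$ has an $L_2(\mu)$-cover of radius $t\in(0,1)$ and logarithmic size $O(v(ct)\log(2/t))$. Here $v(\gamma)$ is the largest size of a $\gamma$-shattered set, and $c>0$ is absolute. By Lemma 2.2, this is $O(t^{-2}\log(2/t))$ for the functions $\mathrm d(\cdot,q)/(3R)$ with $q\in B(o,2R)$. Covering each center at radius $t/\sqrt k$ gives the bound $O(k^2t^{-2}\log(2k/t))$ for minima of $k$ such functions.

By symmetrization and Dudley's entropy integral, the expected largest error at scale $R$ is

$$O\Big(\frac{WR}{\sqrt s}\Big(1+\int_{s^{-1/2}}^1\frac kt\sqrt{\log(2k/t)}\,dt\Big)\Big)=O\Big(\frac{WRk\log^{3/2}(2ks)}{\sqrt s}\Big).$$

Divide by $WR$ and sum over the scales. For $s=\tilde O(k^2\varepsilon^{-2})$ the sum is at most $\varepsilon$, so some sample works at all scales. ∎

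**Lemma 3.2.** *On a $\beta$-tame manifold with $\beta<1$, there are ball coresets for $k=1$ of size $\tilde O(\varepsilon^{-1/(1-\beta)})$.*

*Proof.* Let the current support have $n$ points. Form a matrix whose rows are the all-ones vector and the profiles from (T2). Split the profiles into $O(\log n)$ groups according to the dyadic scale of $r+\mathrm d(o,q)$. Applying (T1) to each group, in the ball of the corresponding radius, shows that the matrix has $\gamma_2=O(n^\beta\log^{O(1)}n)$.

At least $n/2$ points have weight at most $2W/n$. Keep their columns, multiply them by the weights, and take signs from (1). After a global sign change, at least half of the signs are $-1$. Replace $w_p$ by $(1+\chi_p)w_p$ on these points. This removes at least $n/4$ points. By (1) and (T2), it changes the total weight, and the weighted sum of every profile, by $O(Wn^{\beta-1}\log^{O(1)}n)$.

Repeat until at most $s$ points remain. The support sizes decrease geometrically, so the errors sum to $O(Ws^{\beta-1}\log^{O(1)}s)$. For the stated size this is at most $\varepsilon W$, which also keeps the total weight below $2W$ throughout. ∎

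### 3.2. A General Coreset

Let $o$ be an optimal median of $P$, and write $|p|=\mathrm d(o,p)$. Normalize the total weight to $1$, and let $\bar r=\mathrm{cost}(o)$, which we may assume is positive. By the triangle inequality, $\rho\le\bar r+\mathrm{cost}(q)$. So it is enough to achieve error $O(\varepsilon(\bar r+\rho))$ and then rescale $\varepsilon$.

Partition $P$ into the ball $\{|p|\le\bar r\}$ and the rings $\{2^{j-1}\bar r<|p|\le2^j\bar r\}$. Their weights $W_j$ satisfy $\sum_jW_j2^j\bar r\le3\bar r$. Replacing any collection of these parts by ball coresets therefore causes a total error of $O(\varepsilon(\bar r+\rho))$. We do this for the $O(\log(1/\varepsilon))$ parts that meet $B(o,\bar r/\varepsilon)$.

The remaining *far* points have total weight at most $\varepsilon$. We *collapse* a set $G$ of far points by keeping only its farthest point, weighted so that $c_G=\sum_{p\in G}w_p|p|$ is preserved. This does not increase the weight $W_G$ of the set.

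For $k=1$, collapse all far points together. Since $|\mathrm d(p,q)-|p||\le\rho$, the error is at most $2\varepsilon\rho$. Together with Lemmas 2.4, 2.9, 3.1 and 3.2, this proves all the upper bounds for $k=1$. For Theorem 1.4, note that $1/(1-\beta)\to2a/(a+1)$ as $\beta\to\frac12-\frac1{2a}$.

For $k$-median, treat each cluster of an optimal solution separately. Again it suffices to achieve error $O(\varepsilon(\bar r+\rho))$ in each normalized cluster. Let $\theta=\varepsilon/(k\log(2/\varepsilon))$. At most $1/\theta$ far rings $G$ have $c_G\ge\theta\bar r$, and each of them receives a ball coreset. Merge the other far rings into $O(1/\theta)$ groups with $c_G\le2\theta\bar r$, and collapse each group.

Given a query $C$, call a group *bad* if it contains a point $p$ with $\varepsilon|p|<|c|<2|p|$ for some $c\in C$. There are $O(k\log(2/\varepsilon))$ bad groups. Since $0\le\mathrm d(p,C)\le|p|+\rho$, each causes error at most $c_G+\rho W_G$. In every other group we also have $\mathrm d(p,C)\ge(1-\varepsilon)|p|$, so the error is at most $\varepsilon c_G+\rho W_G$. The total error is $O(\varepsilon(\bar r+\rho))$.

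Each of the $k$ clusters uses $\tilde O(k/\varepsilon)$ ball coresets. To obtain the stated size, we now choose their accuracies separately. Let $\mathrm{OPT}$ be the optimal $k$-median cost, and return to unnormalized weights. For each ball $j$ in any cluster, with radius $r_j$, let $\alpha_j$ be the sum of $W_jr_j/\mathrm{OPT}$ and the fraction of its cluster's weight that it carries.

The near balls keep accuracy $\varepsilon$. There are $O(k\log(1/\varepsilon))$ of them, so they contribute $\tilde O(k^3\varepsilon^{-2})$ points.

For a far ball, the term $\rho W_j$ is harmless at any accuracy at most $1$, because far points carry at most an $\varepsilon$ fraction of their cluster's weight. So only the first summand $\alpha'_j=W_jr_j/\mathrm{OPT}$ of $\alpha_j$ matters, and $\sum_j\alpha'_j\le3$.

Only $O(k\log(2/\varepsilon))$ far rings per cluster are bad for a given query. Rescale the sample of each heavy far ring so that it preserves $c_G$ exactly. This changes its weight by a factor of at most $2$. If the sample has accuracy $\varepsilon_j$, then the query $\{o\}$ shows that the factor is also $1+O(\varepsilon_j)$, so the accuracy remains $O(\varepsilon_j)$. A ring that is not bad now causes error at most $\varepsilon c_G+2\rho W_G$, exactly as above. A bad ring causes error $O(\varepsilon_jc_G+\rho W_G)$.

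In the normalized cluster, it is therefore enough to take $\varepsilon_j=\frac13\max\{\varepsilon,\theta\bar r/c_G\}$. The bad rings then contribute $O(\varepsilon\bar r)$ in total. Since $\varepsilon_j^{-2}\le9c_G/(\varepsilon\theta\bar r)$, we have $\sum_j\varepsilon_j^{-2}=O(1/(\varepsilon\theta))=\tilde O(k\varepsilon^{-2})$ in each cluster.

It remains to save a factor $k$ in Lemma 3.1. For this we use covers in the maximum norm on the sample. Alon et al. (1997) showed that on $s$ points, a class of functions bounded by $1$ has such a cover of radius $t$ and logarithmic size $O((1+v(ct))\log^2(2s/t))$. Taking a minimum of $k$ functions does not increase the error in this norm. So the entropy in the proof of Lemma 3.1 can be replaced by $O(kt^{-2}\log^2(2s/t))$, and $\tilde O(k\varepsilon_j^{-2})$ samples suffice for accuracy $\varepsilon_j$. The far rings of all $k$ clusters then use $\tilde O(k^3\varepsilon^{-2})$ points, which is within the stated bound. This completes the proof of Theorem 1.1. ∎

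## 4. Lower Bounds

### 4.1. A Four-Dimensional Manifold without Small Coresets

We prove Theorem 1.2 for $d=4$. For larger $d$, take the product with $\mathbb R^{d-4}$ and carry the extra coordinates unchanged through the argument. We use the fact that a surface metric $ds^2+f(s,u)^2du^2$ has curvature $-f_{ss}/f$.

**A surface with many flat half-planes.** In the upper half-plane model of $\mathbb H^2$, for $i\in\mathbb Z$, let $s_i$ be the signed distance to the geodesic with endpoints $100i\pm1$. We take $s_i$ positive on the inner side. The region $\{s_i\ge-2\}$ lies in the vertical strip of half-width $4$ around $100i$. In Fermi coordinates its metric is $ds^2+\cosh^2s\,du^2$, where $u=0$ is the vertical axis of the strip.

Let $\zeta$ be smooth and nonincreasing, equal to $1$ for $s\le-1$ and to $0$ for $s\ge0$. Define $h$ by $h'=\zeta\sinh s$ and $h(-1)=\cosh1$. Then $h\ge1$, and $h''=\zeta'\sinh s+\zeta\cosh s$ is nonnegative and bounded on $[-2,\infty)$. Replace $\cosh s$ by $h(s)$ in every region. The resulting surface $\Sigma$ has bounded nonpositive curvature.

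It is also complete. A curve of finite length crosses the collars $\{-2\le s_i\le-1\}$ only finitely often. So it eventually stays in the unchanged part, or in a single region, where the metric dominates $ds^2+du^2$.

Each $H_i=\{s_i\ge0\}$ is a flat half-plane. Let $\Sigma_0$ be the complement of their interiors, and fix a point $o$ outside all $H_i$. Let $a_i(t)\in H_i$ be the point with coordinates $(t,0)$.

**A stretched quadrant.** On $Q=[0,\infty)^2$, use polar coordinates $(\varrho,\vartheta)$ centered at $(1,1)$. Let $b\ge0$ be smooth, supported in $(0,\pi/2)$, with integral $1$. Let $\psi\ge0$ be smooth and convex, with bounded second derivative, zero on $[0,1]$, and at least $\varrho^2$ for large $\varrho$. Let $Q'$ be $Q$ with the metric

$$d\varrho^2+\big(\varrho+b(\vartheta)\psi(\varrho)\big)^2d\vartheta^2.$$

This metric has bounded nonpositive curvature, dominates the flat metric, and agrees with it outside $(1,\infty)^2$.

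For large $R$, every path in $Q'$ from $(R,0)$ to $(0,R)$ has length at least $2R-O(\sqrt R)$. This is clear if the path reaches $\varrho\le\sqrt{2R}$. Otherwise it sweeps all angles in $(0,\pi/2)$ at larger radius, and so has length at least $\psi(\sqrt{2R})\ge2R$.

**The manifold.** Choose finite sets $T_j\subset\mathbb Z$, for $j\in\mathbb Z$, such that every finite sequence of finite sets occurs consecutively. The product $\Sigma\times\Sigma$ contains the disjoint flat pieces $H_i\times H_j\cong Q\times\mathbb R^2$. Whenever $i\notin T_j$, replace this piece by $Q'\times\mathbb R^2$. Call the result $M$.

The pieces form a locally finite family, and the change vanishes near their boundaries, so the metric is smooth. It dominates the product metric, so it is complete. Locally, $M$ is a product of two surfaces of bounded nonpositive curvature. Thus $M$ is a Hadamard manifold, and a rescaling puts its curvature in $[-1,0]$. Rescaling does not affect coresets.

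Put $x_i=(a_i(R),o)$ and $y_j=(o,a_j(R))$.

**Lemma 4.1.** *For fixed $i,j$ and $R\to\infty$, the ratio $\mathrm d(x_i,y_j)/R$ tends to $\sqrt2$ if $i\in T_j$, and to $2$ otherwise.*

*Proof.* Moving one coordinate inside $\Sigma_0$ shows that $x_i$ and $y_j$ are at bounded distance from the points $(R,0)$ and $(0,R)$ of the quadrant in $H_i\times H_j$. For the upper bounds, join these points by a straight segment in $Q$, or along the boundary of $Q'$.

For the lower bounds, let $s_i^+$ equal $s_i$ on $H_i$ and zero elsewhere. The map $(p,p')\mapsto(s_i^+(p),s_j^+(p'))$ from $M$ to that quadrant is $1$-Lipschitz. Inside $H_i\times H_j$, it is a product projection. Near any other point, its values lie in the flat part of the quadrant, and the metric of $M$ dominates the product metric. ∎

The next lemma handles non-input points.

**Lemma 4.2.** *Let $z=(p,p')\in M$ with $p\in\Sigma_0\cup H_i$. Let $J$ be an interval of integers such that $i$ belongs to all or to none of the sets $T_j$, $j\in J$. Then the sequence $(\mathrm d(z,y_j))_{j\in J}$ is first nonincreasing and then nondecreasing.*

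*Proof.* Let $j,j+1\in J$. Reflection in the vertical line at $100j+50$ is an isometry of $\Sigma$ that exchanges $a_j(R)$ and $a_{j+1}(R)$. Suppose $p'$ is on or to the left of this line, and take a path from $z$ to $y_{j+1}$.

Projecting a half-plane onto its boundary, in either factor, does not increase length in $M$. So we may keep the first coordinate of the path in $\Sigma_0\cup H_i$. Likewise, once the second coordinate has reached the line, we may keep it in $\Sigma_0\cup H_{j+1}$. Now reflect the second coordinate of this final part. The pieces $H_i\times H_{j+1}$ and $H_i\times H_j$ carry the same metric, so the length is unchanged.

Hence $\mathrm d(z,y_j)\le\mathrm d(z,y_{j+1})$. If $p'$ is to the right of the line, the reverse inequality holds by symmetry. ∎

*Proof of Theorem 1.2.* We may assume $\varepsilon<1/6$. Let $L$ be a large integer depending on $\varepsilon$. For each $T\subseteq[n]$, fix an interval $J_T$ of $L+1$ indices along which $T_j$ alternates between $T$ and $[n]$. Then take $R$ large, and let $P=\{x_1,\dots,x_n\}$ with unit weights.

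Suppose a generalized coreset has fewer than $(1-6\varepsilon)n$ points. Let $T$ consist of the $i\in[n]$ such that some coreset point has its first coordinate in $H_i$. Then $|T|=(1-\delta)n$ with $\delta>6\varepsilon$.

Lemma 4.2 applies to every coreset point on $J_T$; if the first coordinate is in $\Sigma_0$, take $i=0$. A nonnegative sequence of that shape has total variation at most the sum of its first and last terms. This property is preserved under nonnegative combinations. Hence the coreset's costs along $J_T$ have total variation $O(nR)$.

By Lemma 4.1, the true costs alternate between $\sqrt2\,nR$ and $(1+(\sqrt2-1)\delta)\sqrt2\,nR$, up to $o(R)$. Moreover,

$$(1-\varepsilon)\big(1+(\sqrt2-1)\delta\big)-(1+\varepsilon)\ge\big(5(\sqrt2-1)-2\big)\varepsilon>\varepsilon/15.$$

So the coreset's costs have total variation $\Omega(L\varepsilon nR)$. For large $L$ this is a contradiction. ∎

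### 4.2. Hyperbolic Space

Let $n=\lfloor1/(2\varepsilon)\rfloor$. Place $p_0,\dots,p_n$ at distance $R$ from the origin, on distinct fixed rays. Their mutual distances are $2R+O(1)$ as $R\to\infty$. Let $P=\{p_1,\dots,p_n\}$.

If a coreset omits $p_i$, its costs at $p_0$ and $p_i$ agree up to a factor $1+o(1)$. This forces $(1-\varepsilon)n\le(1+\varepsilon)(n-1)+o(1)$, which is false because $2\varepsilon n\le1$. This completes the proof of Theorem 1.3. ∎

### 4.3. Positive Definite Matrices

Let $N$ be a large integer and $\kappa=N^{-2m}$. For $z,y\in\mathbb R^{m-2}$ and $h,b\in\mathbb R$, put

$$X=\begin{pmatrix}1&z^\top&-h\\0&\kappa I&0\\0&0&1\end{pmatrix},\qquad Y=\frac1\kappa\begin{pmatrix}1&0&b\\0&\kappa I&y\\0&0&1\end{pmatrix}.$$

The middle block is absent when $m=2$. The data points will be $A_{z,h}=(X^\top X)^{-1}$, and the queries will be $B_{y,b}=YY^\top$. The eigenvalues of $A_{z,h}^{-1}B_{y,b}$ are the squared singular values of $XY$. With $\tau=b-h+\langle z,y\rangle$,

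$$\kappa XY=\begin{pmatrix}1&0&0\\0&I&\kappa y\\0&0&1\end{pmatrix}\begin{pmatrix}1&0&\tau\\0&\kappa^2I&0\\0&0&1\end{pmatrix}\begin{pmatrix}1&\kappa z^\top&0\\0&I&0\\0&0&1\end{pmatrix}.$$

The middle factor has singular values $e^{\pm\operatorname{arsinh}(\tau/2)}$ and $\kappa^2$, the latter $m-2$ times. If $\|z\|,\|y\|=O(N)$, the outer factors change the logarithm of each singular value by $O(\kappa N)$. Therefore

$$\mathrm d(A_{z,h},B_{y,b})=\phi(\tau)+O(\kappa N),\qquad\phi=\sqrt{\Lambda^2+G},\tag{3}$$

where $G(\tau)=8\operatorname{arsinh}^2(\tau/2)$ and $\Lambda=2\sqrt m\log(1/\kappa)=\Theta(\log N)$.

We need two properties of $\phi$. Let $\nabla f(\tau)=f(\tau+1)-f(\tau)$.

First, the chain rule gives $|\nabla^m\phi(\tau)|=O((1+|\tau|)^{-m})$, uniformly in $\Lambda\ge1$.

Second, $\phi''=G''/(2\phi)-G'^2/(4\phi^3)$, and both $G''$ and $G'^2$ are integrable. So $\Lambda\phi''\to G''/2$ in $L_1$ as $N\to\infty$. The Fourier transform of $G''$ is continuous and does not vanish identically on $(0,\infty)$. The transform of $\nabla^m\phi$ is $-(e^{i\omega}-1)^m\omega^{-2}\widehat{\phi''}(\omega)$. Hence there is a fixed interval $J=[\omega_0,\omega_1]\subset(0,\infty)$ on which $|\widehat{\nabla^m\phi}|=\Omega(1/\Lambda)$ for large $N$.

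Let $\mathcal A$ consist of the $n=N^{m-1}$ matrices $A_{z,h}$ with $z\in[N]^{m-2}$ and $h\in\frac{2\pi}{|J|}[N]$. Let $y$ range over $\mathcal Y=[0,2\pi/\omega_0]^{m-2}$. Choose a constant $C_0\ge m$ with $|h|+|\langle z,y\rangle|\le C_0N$. Let $\mathcal Q$ consist of the matrices $B_{y,b}$ with $(y,b)$ in a $\kappa$-net of $\mathcal Y\times[-3C_0N,3C_0N]$. Then $|\mathcal Q|=N^{O(1)}$, and all distances between $\mathcal A$ and $\mathcal Q$ are $O(\log N)$.

**Lemma 4.3.** *For every $\xi\in\mathbb R^{\mathcal A}$,*

$$\max_{B\in\mathcal Q}\Big|\sum_{A\in\mathcal A}\xi_A\,\mathrm d(A,B)\Big|=\Omega\Big(\frac{\|\xi\|_2}{\sqrt N\log N}\Big).$$

*Proof.* Let $F_y(b)=\sum_{z,h}\xi_{z,h}\,\phi(b-h+\langle z,y\rangle)$, and take $y$ uniform in $\mathcal Y$. For $\omega\in J$, the cube $[0,2\pi/\omega]^{m-2}$ is at least a constant fraction of $\mathcal Y$, and the functions $e^{i\omega\langle z,y\rangle}$ are orthogonal on it. The functions $e^{-i\omega h}$ are orthogonal on $J$. By Plancherel's theorem, for some constant $c>0$,

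$$\mathbb E_y\int_{\mathbb R}|\nabla^mF_y(b)|^2\,db\ \ge\ \frac c{\Lambda^2}\sum_z\int_J\Big|\sum_h\xi_{z,h}e^{-i\omega h}\Big|^2d\omega\ =\ \frac{c|J|}{\Lambda^2}\|\xi\|_2^2.$$

The range $|b|>2C_0N$ contributes only $O(\|\xi\|_1^2N^{1-2m})=O(N^{-m}\|\xi\|_2^2)$. The remaining range has length $O(N)$. So $|F_y(b)|=\Omega(\|\xi\|_2/(\Lambda\sqrt N))$ for some $y\in\mathcal Y$ and some $|b|\le3C_0N$.

Moving to the net and applying (3) changes this value by $O(\kappa N\|\xi\|_1)$, which is negligible. ∎

*Proof of the lower bound in Theorem 1.4.* By the Gilbert–Varshamov bound, there are $2^{\Omega(n)}$ subsets of $\mathcal A$ whose pairwise symmetric differences have size at least $n/4$. Their costs on $\mathcal Q$ are $O(n\log N)$. By Lemma 4.3, any two of their cost vectors differ in some coordinate by at least $\Delta=\Theta(\sqrt{n/N}/\log N)$.

Take the largest $N$ with $\varepsilon\le c'N^{-m/2}/\log^2N$, where $c'>0$ is a small constant. Then $n=\tilde\Omega(\varepsilon^{-2+2/m})$, and a generalized $\varepsilon$-coreset has error at most $\Delta/4$ on $\mathcal Q$. So the cost vectors of the coresets are $\Delta/2$-separated.

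Suppose all these inputs have generalized coresets with at most $s\le n$ points. Fix $o\in\mathcal Q$, and let $r$ be the largest distance from $o$ to a point of $\mathcal Q$. A weighted coreset point $p$ contributes a scalar multiple of its profile on $\mathcal Q\subset B(o,r)$. Some point of $\mathcal Q$ is at distance at least $\max\{\mathrm d(o,p),r/2\}$ from $p$. So the profile has an entry of at least $1/3$, and the scalar is $O(n\log N)$.

Apply (T2) to $\mathcal Q$, with a sufficiently large power of $N$ as the size parameter, and round the scalar. Each contribution is then within $\Delta/(5n)$ of one of $N^{O(1)}$ fixed vectors. Different inputs must receive different lists of such vectors. Hence $N^{O(s)}\ge2^{\Omega(n)}$, and $s=\Omega(n/\log N)$. ∎

## 5. Conclusion and Open Problems

In nonpositive curvature, a bound on the dimension alone guarantees small median coresets exactly when that bound is at most three. Even in the standard homogeneous examples, curvature rules out the sublinear dependence on $\varepsilon^{-1}$ found in Euclidean space.

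Two quantitative gaps remain. For Hadamard 3-manifolds, we only locate the worst-case size between $\Omega(\varepsilon^{-1})$ and $\tilde O(\varepsilon^{-2})$. For $\mathcal P_m$, our exponents agree only when $m\le3$. We conjecture that $2-2/m$ is correct for every $m$.

Finally, the proof of Theorem 1.2 relies on large flat regions. It would be interesting to know the optimal size when the curvature lies between two negative constants.
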